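\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Joint Identification and Sensing with Noisy Feedback:\\
A Short Proof of the Randomized Capacity--Distortion Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

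\begin{abstract}
Zhao, Boche, and Deppe gave lower and upper bounds on the randomized
identification capacity of a finite state-dependent memoryless channel with
noisy strictly causal feedback, when the sender must also estimate each state
within a given expected distortion. We give a short, self-contained proof of
both bounds. For achievability, the sender performs an exactly uniform random
walk that the receiver retraces backward, and then sends the value of a
polynomial on the walk. For the converse, each message is assigned a list of
samples, and few messages can share a list. Neither part uses binning, types,
or large deviations. As in their definition, capacity refers to arbitrarily
small error probabilities; we show that the upper bound can fail for fixed
ones. We also give a counterexample to their theorem for deterministic
encoders and prove corrected bounds.
\end{abstract}

\section{Introduction}
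\label{sec:intro}

In Shannon's model \cite{shannon}, a receiver has to reconstruct the message.
In many control and signaling tasks it only has to decide whether one
particular message was sent. This is the identification (ID) problem of
Ahlswede and Dueck \cite{AD1}, in which the number of messages can grow doubly
exponentially with the blocklength.

Feedback helps in ID because it turns channel noise into randomness shared by
the two terminals. The sender then transmits a short tag computed from the
message and this randomness \cite{AD2}. Ahlswede and Zhang \cite{AZ} extended
the theory to noisy feedback. Without sensing, bounds of the form studied here
go back to their work.\footnote{Our account of \cite{AZ} is from memory. No
result from it is used in the proofs.}

Feedback also lets the sender estimate the channel state \cite{KCK}. Joint
identification and sensing was treated for noiseless feedback in
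\cite{LZDB,GMFJD}, and for noisy feedback by Zhao, Boche, and Deppe \cite{ZBD}.
Our subject is their theorem for randomized encoders
\cite[Theorem~2]{ZBD}. Its proof follows the plan of \cite{AZ}. The direct part
combines a channel code partitioned into subcodes, satellite codes,
Slepian--Wolf compression, typicality estimates for approximate uniformity, and
a large-deviation bound for random hash functions. The converse is an outline
that rests on the reduction to homogeneous $M$-regular codes of Han and
Verd\'u \cite{HV}.

This paper makes three contributions.
\begin{enumerate}
\item We derive the lower bound from one coding lemma with a single rate
parameter. The index sent in one block is replaced by a new, \emph{exactly}
uniform index, from which the receiver can recover the old one. Because of this
uniformity, only average error and average distortion have to be controlled,
and the tag is analyzed by counting roots of a polynomial.
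\item We derive the upper bound from a one-shot lemma whose only hypothesis on
the inputs is a bound on mutual information. Feedback and sensing then enter
through one application of the subadditivity of entropy.
\item We show that the deterministic statement \cite[Theorem~1]{ZBD} is false,
and obtain corrected bounds by the same two arguments.
\end{enumerate}

Most ingredients are known. The two-phase scheme is from \cite{AD2}, and the
chaining of blocks is as in \cite{AZ,ZBD}. Backward decoding in place of
binning is familiar from relaying; see, e.g., \cite{HK}. Our rule for the next
index is a truncated likelihood encoder \cite{SCP}, completed as in a maximal
coupling. The tags are those of Reed--Muller identification \cite{SFD},
analyzed by the Schwartz--Zippel argument \cite{Schwartz}.

The sampling step of the converse is Steinberg's partial resolvability
\cite{Steinberg}, with the second-moment estimate of \cite{Hayashi,Oohama}.
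The counting step in \cite{Steinberg} has a gap \cite[Remark~2]{Hayashi}. The
difficulty is that different messages may receive the same sample list.
Watanabe \cite{Watanabe} excludes this by means of a common auxiliary output
distribution and a minimax argument. We allow it, and bound the number of such
messages by a union bound. Retaining only a small fixed probability by Markov's
inequality, as we do, also appears in the noiseless-feedback converse of
\cite{GMFJD}.

\emph{Organization:} Section~\ref{sec:main} gives the model and the theorems.
The lower bounds are proved in Section~\ref{sec:direct} and the upper bounds in
Section~\ref{sec:converse}. The randomized theorem needs only
Subsections~\ref{sub:direct} and~\ref{sub:converse}.
Section~\ref{sec:example} contains the two counterexamples, and
Section~\ref{sec:conclusion} concludes.

\emph{Notation:} Alphabets are finite, logarithms are binary, and
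$[M]=\{1,\dots,M\}$. Bold letters denote words of length $n$. Both directions
use the following variance bound. If $\xi_1,\dots,\xi_M$ are i.i.d.\ with values
in $[0,\epsilon^2M]$ and mean $\nu\le1$, then
\begin{equation}\label{eq:sample}
\E\Big|\frac1M\sum_{m=1}^M\xi_m-\nu\Big|\le\sqrt{\E[\xi_1^2]/M}\le\epsilon .
\end{equation}

\section{System Model and Main Results}
\label{sec:main}

We use the model of \cite{ZBD}. A memoryless channel $W(y,z|x,s)$ has input
$X_t$, receiver output $Y_t$, feedback output $Z_t$, and i.i.d.\ states
$S_t\sim P_S$. Put
\[
\hat W(y,z|x)=\sum_sP_S(s)W(y,z|x,s),\qquad
\tilde W(y|x)=\sum_z\hat W(y,z|x).
\]
A feedback strategy is a sequence of maps $x_t=f^t(z^{t-1})$, $t\in[n]$. Let
$\mathcal F_n$ be the set of these strategies.

The sender estimates $S_t$ by $\hat S_t=h(X_t,Z_t)$, where $h$ minimizes the
conditional expectation of a distortion function $d\ge0$. Define
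\begin{gather*}
d^\star(x)=\E[d(S,h(x,Z))\mid X=x],\qquad d^\star(P)=\sum_xP(x)d^\star(x),\\
\cX_D=\{x:d^\star(x)\le D\},\qquad \cP_D=\{P:d^\star(P)\le D\}.
\end{gather*}
Since $S_t$ is independent of $X_t$, the per-symbol sensing constraint reads
\begin{equation}\label{eq:dist}
\E[d(S_t,\hat S_t)]=\E[d^\star(X_t)]\le D\qquad\text{for all }t\in[n].
\end{equation}
We impose it for every message. Remark~\ref{rem:average} shows that the results
also hold if it is imposed only for a uniformly random message. We assume
$\cX_D\ne\emptyset$, since otherwise no code satisfies \eqref{eq:dist}.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ randomized identification feedback (RIF) code
assigns to each $i\in[N]$ a distribution $Q_F(\cdot|i)$ on $\mathcal F_n$ and a
set $\cD_i\subseteq\cY^n$, so that the law $P_i$ of $\bY$ under message $i$
satisfies
\begin{equation}\label{eq:id}
P_i(\cD_i^c)\le\lambda_1,\qquad P_i(\cD_j)\le\lambda_2\quad(j\ne i).
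\end{equation}
The code is deterministic (DIF) if every $Q_F(\cdot|i)$ is a point mass.
\end{definition}

An encoder that tosses coins during transmission is of this form, because the
coins can be tossed in advance. Let $N_{RIF}(n,\lambda_1,\lambda_2,D)$ be the
largest size of an RIF code satisfying \eqref{eq:dist}, and set
\[
C_{RIF}(D)=\inf_{\substack{\lambda_1,\lambda_2>0\\ \lambda_1+\lambda_2<1}}
\liminf_{n\to\infty}\frac1n\log\log N_{RIF}(n,\lambda_1,\lambda_2,D).
\]
Define $C_{DIF}(D)$ in the same way. A code with one message has rate zero, and
an empty supremum is zero.

Single-letter quantities refer to the law
\begin{equation}\label{eq:law}
P_X(x)\,\hat W(y,z|x)\,P_{U|XZ}(u|x,z).
\end{equation}
Call the pair $(P_X,P_{U|XZ})$ \emph{admissible} if $I(U;Z|X,Y)<I(X;Y)$.

\begin{theorem}[{\cite[Theorem~2]{ZBD}}]\label{thm:rif}
In the model above,
\[
\sup_{\substack{(P_X,P_{U|XZ})\ \mathrm{admissible}\\ P_X\in\cP_D}}I(X,U;Y)
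\;\le\;C_{RIF}(D)\;\le\;\max_{P_X\in\cP_D}I(X,Z;Y).
\]
If $\tilde W$ has transmission capacity zero, then $C_{RIF}(D)=0$.
\end{theorem}

\begin{theorem}\label{thm:dif}
In the same model,
\[
\sup_{\substack{(P_X,P_{U|XZ})\ \mathrm{admissible}\\ P_X(\cX_D)=1}}I(U;Z|X)
\;\le\;C_{DIF}(D)\;\le\;\max_{P_X\in\cP_D}\min\{I(X,Z;Y),H(Z|X)\}.
\]
If $\tilde W$ has transmission capacity zero, then $C_{DIF}(D)=0$.
\end{theorem}

\begin{remark}
The statement in \cite{ZBD} quantifies over all $\lambda_1+\lambda_2<1$, but
$C_{RIF}(D)$ is defined there, as here, by an infimum over these parameters.
Under \eqref{eq:dist}, the upper bound does not hold for every fixed pair
$(\lambda_1,\lambda_2)$; see Section~\ref{sec:example}. It does if the
constraint is imposed on every realized input word; see
Remark~\ref{rem:strong}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:dif} is not the statement of \cite[Theorem~1]{ZBD}. That
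statement conditions on a single input letter and is refuted in
Section~\ref{sec:example}.
\end{remark}

\section{Coding Scheme for the Achievability}
\label{sec:direct}

\subsection{Achievability proof of Theorem~\ref{thm:rif}}
\label{sub:direct}

Fix an admissible pair with $P_X\in\cP_D$. The Markov chain $U-(X,Z)-Y$ gives
$I(U;Z|X)=I(U;Y|X)+I(U;Z|X,Y)$. Admissibility is therefore equivalent to
$I(U;Z|X)<I(X,U;Y)$, and it suffices to achieve every rate $R$ with
\begin{equation}\label{eq:window}
I(U;Z|X)<R<I(X,U;Y).
\end{equation}
We may also assume that
\begin{equation}\label{eq:slack}
P_X(\cX_D)=1\qquad\text{or}\qquad d^\star(P_X)<D .
\end{equation}
Indeed, if $P_X$ charges a letter outside $\cX_D$, move a little of its mass
into $\cX_D$. By continuity, \eqref{eq:window} is preserved.

\emph{Code construction:} The following lemma describes one block.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:window} and \eqref{eq:slack}. Let $\eta>0$ and
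$M=2^{\lceil nR\rceil}$. For all large $n$ there are words
$\bx_1,\dots,\bx_M\in\cX^n$, a randomized rule producing $B\in[M]$ from
$(A,\bZ)$, and a map $\psi:[M]\times\cY^n\to[M]$ with the following properties.
If $A$ is uniform on $[M]$ and $(\bY,\bZ)$ is the channel's response to
$\bx_A$, then
\begin{enumerate}
\item[(a)] $B$ is uniform on $[M]$ and independent of $A$;
\item[(b)] $\Pr[\psi(B,\bY)\ne A]\le\eta$;
\item[(c)] $\E[d^\star(x_{A,t})]\le D$ for all $t\in[n]$.
\end{enumerate}
If $U$ is constant, $\psi$ does not depend on its first argument.
\end{lemma}

\begin{proof}
Let $P$ be the $n$-fold product of \eqref{eq:law}, and put
\[
r(\bx,\bu,\bz)=\frac{P(\bz|\bx,\bu)}{P(\bz|\bx)}
=\frac{P(\bu|\bx,\bz)}{P(\bu|\bx)},\qquad
g(\bx,\bu,\by)=\frac{P(\by|\bx,\bu)}{P(\by)}.
\]
Draw independent words $\bx_a\sim P(\bx)$ for $a\in[M]$. Given these, draw
independent words $\bu_{ab}\sim P(\bu|\bx_a)$ for $a,b\in[M]$.

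\emph{The rule.} Given $A=a$ and $\bZ=\bz$, let $w_b=r(\bx_a,\bu_{ab},\bz)$ if
this is at most $M/n^2$, and $w_b=0$ otherwise. Put
$\bar w=\frac1M\sum_bw_b$. The sender makes a \emph{regular step} to $B=b$ with
probability
\[
\frac{w_b}{M\max\{1,\bar w\}} .
\]
These numbers sum to $\min\{1,\bar w\}\le1$. For any fixed codebook, the
probability of a regular step from $a$ to $b$, averaged over $\bz$, is
\[
\pi_{ab}\le\frac1M\sum_{\bz}P(\bz|\bx_a)\,r(\bx_a,\bu_{ab},\bz)=\frac1M .
\]
No regular step is made with probability $\sum_b(1/M-\pi_{ab})$. In that case
the sender picks $b$ with probability proportional to $1/M-\pi_{ab}$. Then
$\Pr[B=b|A=a]=1/M$, which is (a).

\emph{The decoder.} Given $(b,\by)$, say that $a$ \emph{passes} if
$g(\bx_a,\bu_{ab},\by)\ge nM$. Let $\psi(b,\by)$ be the passing index if there
is exactly one, and $1$ otherwise. For constant $U$ this does not involve $b$.

Fix $A=a$, and let $E_b$ be the event that $a$ is the only passing index for
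$(b,\bY)$. Averaged over the codebook, the probability that the step is regular
and correctly decoded is at least
\begin{equation}\label{eq:success}
\E\sum_b\frac{w_b\one_{E_b}}{M\max\{1,\bar w\}}
\ge\frac1M\sum_b\E[w_b\one_{E_b}]-\E(\bar w-1)^+ ,
\end{equation}
because dividing by $\max\{1,\bar w\}$ removes total weight $(\bar w-1)^+$.
Given $(\bx_a,\bZ)$, the $w_b$ are i.i.d.\ in $[0,M/n^2]$ with mean at most
$1$. So $\E(\bar w-1)^+\le1/n$ by \eqref{eq:sample}.

The quadruple $(\bx_a,\bY,\bZ,\bu_{ab})$ has law $P(\bx,\by,\bz)P(\bu|\bx)$,
and multiplying this by $r$ gives $P(\bx,\by,\bz,\bu)$. For $a'\ne a$, the pair
$(\bx_{a'},\bu_{a'b})$ is independent of the quadruple, and
$\E\,g(\bx_{a'},\bu_{a'b},\by)=1$ whenever $P(\by)>0$. By Markov's inequality,
$a'$ passes with conditional probability at most $1/(nM)$. Hence
\begin{equation}\label{eq:lln}
\E[w_b\one_{E_b}]\ge P\big[r\le M/n^2,\ g\ge nM\big]-\frac1n .
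\end{equation}
Under $P$, the law of large numbers gives $\frac1n\log r\to I(U;Z|X)$ and
$\frac1n\log g\to I(X,U;Y)$ in probability. By \eqref{eq:window}, the right
sides of \eqref{eq:lln} and \eqref{eq:success} tend to $1$. Thus, with
probability tending to $1$, the codebook is such that
\begin{equation}\label{eq:regular}
\Pr[\text{the step is not regular, or }\psi(B,\bY)\ne A]\le\eta .
\end{equation}
This gives (b).

\emph{The distortion.} If $P_X(\cX_D)=1$, then (c) always holds. Otherwise each
of the $n$ averages $\frac1M\sum_ad^\star(x_{a,t})$ has mean $d^\star(P_X)<D$
and variance $O(1/M)$. By Chebyshev's inequality, (c) fails with probability
$O(n/M)\to0$. So some codebook has all three properties.
\end{proof}

\emph{Common randomness generation:} Fix an integer $K\ge1$, and identify $[M]$
with the field $\mathbb F_M$. The sender draws $A_0$ uniformly. In block
$k=1,\dots,K$ it transmits $\bx_{A_{k-1}}$ and obtains $A_k$ from the feedback
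by the rule of Lemma~\ref{lem:step}, using fresh coins. By (a), the indices
$A_0,\dots,A_K$ are independent and uniform.

\emph{Message identification:} The messages are the polynomials $p_i$ in $K$
variables over $\mathbb F_M$ of degree at most $\eta M$ in each variable. For
message $i$, the sender computes the tag
\[
T=A_0+p_i(A_1,\dots,A_K),
\]
which is uniform because of the term $A_0$. Admissibility implies $I(X;Y)>0$,
so we can fix an integer $c>R/I(X;Y)$. Lemma~\ref{lem:step} with constant $U$,
length $cn$, and rate $R/c$ is an ordinary transmission code with $M$ words.
The sender uses it twice, to send $A_K$ and $T$. Every block carries a uniform
index, so (c) gives \eqref{eq:dist} for every message.

The receiver decodes $\hat A_K$ and $\hat T$. It then retraces the walk by
$\hat A_{k-1}=\psi(\hat A_k,\bY_k)$ for $k=K,\dots,1$, where $\bY_k$ is the
output of block $k$. It accepts $j$ if
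$\hat T=\hat A_0+p_j(\hat A_1,\dots,\hat A_K)$.

\emph{Error analysis:} By (b), applied to the true indices in each of the $K+2$
blocks, all estimates are correct except with probability at most $(K+2)\eta$.
When they are correct, $i$ is accepted, and $j\ne i$ is accepted only if
$p_i-p_j$ vanishes at $(A_1,\dots,A_K)$.

Substitute $A_1,\dots,A_K$ into $p_i-p_j$ one at a time. If the polynomial is
still nonzero before step $k$, then, viewed as a polynomial in the later
variables, it has a nonzero coefficient. This coefficient is a polynomial in
the $k$th variable with at most $\eta M$ roots. So step $k$ produces the zero
polynomial with probability at most $\eta$. Both error probabilities are
therefore at most $(2K+2)\eta$, which is as small as we wish.

There are at least $(\eta M)^K$ monomials, so
\[
\frac{\log\log N}{(K+2c)n}\ge\frac{K\log(\eta M)}{(K+2c)n}
\longrightarrow\frac{KR}{K+2c}\qquad(n\to\infty).
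\]
Other blocklengths are reached by appending fewer than $K+2c$ letters from
$\cX_D$. Letting $K\to\infty$ gives $C_{RIF}(D)\ge R$. \hfill$\square$

\subsection{Achievability proof of Theorem~\ref{thm:dif}}

Take an admissible pair with $P_X(\cX_D)=1$ and $I(U;Z|X)>0$. Choose $R$ as in
\eqref{eq:window} and $0<R_0<I(U;Z|X)$. In the proof of Lemma~\ref{lem:step},
set $w_b=0$ also when $r<2^{nR_0}$. This adds to \eqref{eq:lln} the condition
$r\ge2^{nR_0}$, whose probability tends to $1$. So \eqref{eq:regular} still
holds.

The first $K$ blocks do not depend on the message. Fix a value of all the
sender's coins, including $A_0$, for which all $K$ steps are regular and
correctly decoded with probability at least $1-K\eta$. The encoder is now
deterministic. A regular step from $a$ to a given $b$ requires
$r(\bx_a,\bu_{ab},\bZ)\ge2^{nR_0}$. Given the earlier blocks, this has
probability at most $2^{-nR_0}$ by Markov's inequality.

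Use polynomials of degree at most $\eta2^{nR_0}$ in each variable. The
probability that $p_i-p_j$ becomes zero at a regular step is then at most
$K\eta$. Send $A_K$ and $T$ with a code of length $cn$ over $\cX_D$ and maximal
error at most $\eta$. Such a code exists for large $n$ by the channel coding
theorem \cite{shannon}, since $R/c<I(X;Y)$. All inputs lie in $\cX_D$, both
errors are at most $(2K+2)\eta$, and the limiting rate is at least
$KR_0/(K+2c)$. Hence $C_{DIF}(D)\ge R_0$. \hfill$\square$

\section{Converse Proof}
\label{sec:converse}

\subsection{Converse proof of Theorem~\ref{thm:rif}}
\label{sub:converse}

\begin{lemma}\label{lem:count}
Let $k\ge5$ be an integer and $\mathbf V$ any channel from a finite set
$\mathcal A$ to $\cY^n$. Let $\mu_1,\dots,\mu_N$ be input distributions, each
with input--output mutual information at most $J$. Suppose their output laws
$P_i$ satisfy \eqref{eq:id} with $\lambda_1=\lambda_2=1/k^2$. Then
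\[
N\le k\,|\mathcal A|^{M},\qquad\text{where }
M=\lceil k^2\Gamma\rceil\text{ and }\log\Gamma=\frac{J+1}{1-4/k}.
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $(\Theta,\bY)$ be the input and output under $\mu_i$. Put
$\rho(\theta,\by)=\mathbf V(\by|\theta)/P_i(\by)$ for $P_i(\by)>0$. Since
$\E[1/\rho]\le1$, Jensen's inequality gives
\[
\E\log(1+\rho)=I(\Theta;\bY)+\E\log(1+1/\rho)\le J+1 .
\]
By Markov's inequality, $\Pr[\rho\le\Gamma]\ge4/k$.

Let $w=\rho\,\one\{\rho\le\Gamma\}$ and
$\nu(\by)=\sum_\theta\mu_i(\theta)w(\theta,\by)\le1$. Draw
$\theta_1,\dots,\theta_M$ independently from $\mu_i$ and apply
\eqref{eq:sample} for each $\by$. It follows that some list
$(\theta_1,\dots,\theta_M)$ satisfies
\[
\sum_{\by}P_i(\by)\Big|\frac1M\sum_mw(\theta_m,\by)-\nu(\by)\Big|\le\frac1k .
\]
Assign this list to $i$. The probability distribution
$Q=\frac1M\sum_m\mathbf V(\cdot|\theta_m)$ depends on the list alone. Since
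$\mathbf V(\by|\theta)\ge P_i(\by)w(\theta,\by)$, every set
$\cB\subseteq\cY^n$ satisfies
\begin{equation}\label{eq:list}
Q(\cB)\ge\sum_{\by\in\cB}P_i(\by)\nu(\by)-\frac1k
=\Pr[\rho\le\Gamma,\ \bY\in\cB]-\frac1k
\ge\Pr[\rho\le\Gamma]-P_i(\cB^c)-\frac1k .
\end{equation}

Suppose $k$ messages receive the same list. For each such $i$, let $\cB_i$ be
the part of $\cD_i$ outside the other $k-1$ decoding sets. The $\cB_i$ are
disjoint, and $P_i(\cB_i^c)\le1/k$ by \eqref{eq:id} and the union bound. By
\eqref{eq:list}, each of these $k$ disjoint sets has $Q$-probability at least
$2/k$, which is impossible. There are $|\mathcal A|^M$ lists, so the lemma
follows.
\end{proof}

Consider an RIF code satisfying \eqref{eq:dist} with
$\lambda_1=\lambda_2=1/k^2$. Under message $i$,
\[
\Pr[\bx,\by,\bz]=Q_F\big(\{f:f^t(z^{t-1})=x_t\ \text{for all }t\}\,\big|\,i\big)
\prod_t\hat W(y_t,z_t|x_t).
\]
The first factor does not involve $\by$. So $\bY$ is obtained from
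$\Theta=(\bX,\bZ)$ through the channel
$\mathbf V(\by|\bx,\bz)=\prod_tV(y_t|x_t,z_t)$, where $V(y|x,z)$ is a fixed
version of the conditional law under $\hat W$. This channel is the same for all
messages. With $\bar C=\max_{P_X\in\cP_D}I(X,Z;Y)$, we obtain
\begin{equation}\label{eq:single}
I(\Theta;\bY)=H(\bY)-\sum_tH(Y_t|X_t,Z_t)\le\sum_tI(X_t,Z_t;Y_t)\le n\bar C,
\end{equation}
because \eqref{eq:dist} says that the law of each $X_t$ lies in $\cP_D$.
Lemma~\ref{lem:count}, with $\mathcal A=(\cX\times\cZ)^n$ and $J=n\bar C$,
gives
\[
\log\log N\le\frac{n\bar C}{1-4/k}+O(\log n).
\]
Letting $n\to\infty$ and then $k\to\infty$ proves $C_{RIF}(D)\le\bar C$.

If $\tilde W$ has capacity zero, then $\tilde W(\cdot|x)$ does not depend on
$x$. So $\bY$ has the same i.i.d.\ law under every strategy. Two messages would
force $1-\lambda_1\le\lambda_2$, so $N=1$ and $C_{RIF}(D)=0$. This finishes the
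proof of Theorem~\ref{thm:rif}. \hfill$\square$

\subsection{Converse proof of Theorem~\ref{thm:dif}}

Under a fixed message of a DIF code, $X_t$ is a function of $Z^{t-1}$. Hence
$I(\Theta;\bY)\le H(\bZ)=\sum_tH(Z_t|X_t)$. Both $H(Z|X)$ and
$I(X,Z;Y)=H(Y)-H(Y|X,Z)$ are concave in $P_X$. Together with
\eqref{eq:single}, this gives
\[
I(\Theta;\bY)\le n\min\{I(X,Z;Y),H(Z|X)\}\qquad\text{at }
P_X=\frac1n\sum_tP_{X_t}\in\cP_D .
\]
Now apply Lemma~\ref{lem:count} as before. The zero-capacity case follows from
$C_{DIF}\le C_{RIF}$. \hfill$\square$

\medskip
The next two remarks treat other readings of the sensing constraint.

\begin{remark}\label{rem:average}
Suppose \eqref{eq:dist} holds only on average over a uniform message, and let
$\bar C$ be the upper bound of the theorem in question. By the same concavity,
$I(\Theta;\bY)$ averages to at most $n\bar C$ over the messages. By Markov's
inequality, it is at most $n\bar C+1$ for at least $N/(n\bar C+1)$ of them.
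Lemma~\ref{lem:count}, applied to these messages, gives the same rate bound.
\end{remark}

\begin{remark}\label{rem:strong}
Suppose $\sum_td^\star(X_t)\le nD$ almost surely. This holds, for instance, if
all inputs lie in $\cX_D$. Then $\bar C=\max_{\cP_D}I(X,Z;Y)$ bounds the
limiting rate for all fixed $\lambda_1+\lambda_2<1$. For this extension we use
an auxiliary output law, as in \cite{Watanabe}.

For a positive distribution $q$ on $\cY$, let
$\ell_q(x)=\sum_{y,z}\hat W(y,z|x)\log\frac{V(y|x,z)}{q(y)}$. The function
$\sum_xP_X(x)\ell_q(x)$ is continuous, linear in $P_X$ on the compact convex
set $\cP_D$, and convex in $q$. Its infimum over $q$ is $I(X,Z;Y)$. By the
minimax theorem \cite{Sion}, for each $\gamma>0$ some $q$ makes it at most
$\bar C+\gamma$ on all of $\cP_D$. In particular,
$\sum_t\ell_q(X_t)\le n(\bar C+\gamma)$ almost surely.

The quantity $\log(\mathbf V(\bY|\Theta)/q^n(\bY))-\sum_t\ell_q(X_t)$ is a sum
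of bounded martingale differences, so it exceeds $n\gamma$ with probability
$O(1/n)$. Also, $q^n(\bY)/P_i(\bY)$ exceeds $2^{n\gamma}$ with probability at
most $2^{-n\gamma}$. Hence $\Pr[\rho\le\Gamma]\to1$ uniformly in $i$ for
$\Gamma=2^{n(\bar C+3\gamma)}$. Inequality \eqref{eq:list} holds for this
$\Gamma$ too, with $M=\lceil k^2\Gamma\rceil$. If $i\ne j$ shared a list, it
would give
\[
1=Q(\cD_i)+Q(\cD_i^c)\ge2-\lambda_1-\lambda_2-2/k-o(1),
\]
which is false for a large fixed $k$ and all large $n$. So
$N\le|\mathcal A|^M$, and the limiting rate is at most $\bar C+3\gamma$.
\end{remark}

\section{Examples}
\label{sec:example}

Both examples are binary, and in both the feedback depends only on $Y$, as in
\cite{ZBD}. Let $h_2$ be the binary entropy function.

\emph{Fixed error probabilities:} Let $Z=Y=XS$ with
$S\sim\mathrm{Bernoulli}(3/4)$ and Hamming distortion. Then $d^\star(0)=1/4$
and $d^\star(1)=0$. Taking $P_X(1)=2/3$ and $U=Z$ in Theorem~\ref{thm:rif}
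gives $C_{RIF}(1/12)=1$. Take codes for $D=1/12$ with rate tending to $1$ and
both errors at most $1/12$. Let the sender use the code with probability $3/4$
and send only ones otherwise. The new codes satisfy \eqref{eq:dist} with
$D=1/16$, have both errors at most $1/3$, and have the same rate.

However, every $P_X\in\cP_{1/16}$ has $\Pr[Y=1]\ge9/16$. The upper bound of
Theorem~\ref{thm:rif} at $D=1/16$ is thus $h_2(9/16)<1$. So the infimum over
the error probabilities in the definition of $C_{RIF}(D)$ cannot be dropped.

\emph{Deterministic encoders:} Let the state be constant and $d=0$, so that
sensing imposes no restriction. Let $Y=X$ and $Z=YG$, where $G$ is an
independent fair bit. For $p=P_X(1)$ and $U=Z$,
\[
I(X;Y)=I(X,Z;Y)=h_2(p),\qquad H(Z|X)=I(U;Z|X)=I(U;Z|X,Y)=p .
\]
The bounds of Theorem~\ref{thm:dif} coincide. They give
$C_{DIF}(D)=p^\star\approx0.773$, the positive solution of $h_2(p)=p$.

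The upper bound in \cite[Theorem~1]{ZBD} is at most $\max_xI(Y;Z|X=x)$, which
is $0$ here. It is therefore false. It misses the fact that feedback noise
supplies a deterministic sender with randomness, which can then be transmitted.
The lower bound stated there maximizes $I(U;Z|X=x)$ subject to
$I(U;Z|X,Y)<I(X;Y)$, without specifying the law of $X$. For constant $X$ the
condition is never met. For uniform $X$, the choice $x=1$, $U=Z$ gives
$1>p^\star$, so under that reading the lower bound fails too.

\section{Conclusion}
\label{sec:conclusion}

The randomized capacity--distortion bounds of \cite{ZBD} follow from two
elementary lemmas. One builds a uniform walk that the receiver can retrace, and
the other bounds the size of an ID code by counting sample lists. The same
arguments give corrected bounds for deterministic encoders. They do not close
the gap between the lower and upper bounds for general noisy feedback.

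\end{document}
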